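# Scale-Invariant Adam Has a Random ∞-Width Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does an infinitely wide network forget its random initialization? In the maximal update parametrization (μP) it does, both for SGD and for Adam with $\epsilon$ of the order $1/n$ of a typical gradient entry. We show that a Transformer does not once $\epsilon=O(n^{-3/2})$, and in particular when $\epsilon=0$. At any depth, for generic data and hyperparameters, training converges to a *random* feature learning limit, in which attention heads need not collapse onto one another. The exponent $3/2$ is sharp, and the limits $\epsilon\to0$ and $n\to\infty$ do not commute. All of the randomness comes from one finite-dimensional Gaussian vector that can be measured before training. We also give a task that the new limit solves in two steps and that the classical μ-limit never solves. The main tool is a Master Theorem that allows discontinuous update functions.

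# 1 Introduction

Yang and Littwin [1] derived the infinite-width limit of Adam in μP for general architectures. In the absence of random scalar parameters this limit is deterministic, just as for SGD.

Their theorem needs a smooth update function, so Adam's $\epsilon$ is kept comparable to the gradient entries. In practice $\epsilon$ is meant to be negligible. The usual μP rules for Adam [4] are obtained by treating it as zero, which removes the gradient scaling exponent $d$ from an abcd-parametrization [1, §2.5]. The difference looks like a technicality about smoothing the sign function.

**Is the Limit of Scale-Invariant Adam Deterministic?** For Transformers it is not. Query and key weights affect the output only through finitely many scalars, the attention logits. At initialization the readout is independent of the rest of the network. The derivative of the output with respect to a logit is therefore a centered Gaussian of size $n^{-1/2}$.

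A smooth optimizer ignores so small a gradient. Scale-invariant Adam normalizes it and takes a full-sized step. Since all $n^2$ entries of a query matrix see the *same* few Gaussians, this step does not average out. Each head starts training from its own random attention pattern, however large $n$ is.

**Contributions.**

- We derive the limit of Adam with vanishing $\epsilon$ for a broad class of architectures, under a nondegeneracy condition (Theorem 2.5).
- We verify this condition for causal Transformers of any depth. Their limit is deterministic for $n^{-3/2}\ll\epsilon\ll n^{-1}$ and random at every step $t\ge1$ for $\epsilon=O(n^{-3/2})$ (Theorem 2.8).
- We show that the two kinds of limit differ in what they can learn (Theorem 2.10).
- We prove a Master Theorem for almost everywhere continuous operations whose coefficients may depend arbitrarily on the weights (Theorem 2.11).

## 1.1 Related Work

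**Tensor Programs.** We build on the Master Theorem of [2] and the μ-limits of [3, 1]. Our results are consistent with the theorems of [1], which concern $\epsilon\asymp1/n$. In the language of that paper, we use the fact that μP is *unfaithful* to query and key weights at the first step.

**Wide Transformers.** The closest work is by Bordelon, Chaudhry and Pehlevan [5]. Using dynamical mean field theory for SGD, they found that as the head dimension grows, training becomes deterministic and all heads follow identical dynamics. Their analysis already distinguishes the first gradient step from later ones. We show that both conclusions fail for scale-invariant Adam.

Random limits are known at initialization when logits are scaled by $n^{-1/2}$ [6, 7, 8], and [9] proposes a parametrization for training with that scaling. There the logits are random from the start. We use the μP scaling $1/n$, under which all initial logits and outputs tend to zero, and the optimizer creates the randomness.

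**Adam's $\epsilon$.** Everett et al. [10] observed that a fixed $\epsilon$ eventually dominates the gradients of wide networks, and proposed shrinking or removing it. Noci et al. [11] connected small query and key gradients, caused there by rank collapse, to the usefulness of adaptive optimizers.

## 1.2 Notations

For $x,y\in\mathbb R^n$, write $\langle x,y\rangle_n=x^\top y/n$, with norm $\|x\|_n$. A network has finitely many vector parameters $u$ and $n\times n$ matrix parameters $W$. Their entries are initialized independently, as $\mathcal N(0,1)$ and $\mathcal N(0,1/n)$ respectively.

**Kets.** As in [1], the limit of a vector is a random variable, called its *ket*. Kets lie in $\mathcal H=L^2(\Omega)$, with inner product $\langle x|y\rangle=\mathbb E\,xy$. We often use the same letter for a vector and its ket. The function $x(\omega)y(\omega')$ on $\Omega^2$ is written $x\otimes y$. A function on $\Omega^2$ acts on kets as an integral operator.

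**Initial Operators.** The space $\Omega$ carries a standard Gaussian $u$ for each vector parameter, and two linear isometries $\hat W,\check W:\mathcal H\to\mathcal H$ for each matrix parameter. The families $\mathbb Ru$, $\hat W\mathcal H$, $\check W\mathcal H$ are centered Gaussian spaces and are mutually independent.

To construct $\Omega$, start from the variables $u$. Then repeatedly extend each isometry, by a fresh isonormal process, to the part of the current $L^2$ space on which it is not yet defined.

The limit of $W$ is the operator
$$\mathbf W=\hat W+\check W^*,$$
and the limit of $W^\top$ is $\mathbf W^*$. Suppose $V\subset\mathcal H$ is finite-dimensional, and $x$ is measurable with respect to $\check WV$ and the families other than $\check W\mathcal H$. Then
$$\check W^*x\in V,\tag{1}$$
because $\check Wy$ is centered and independent of $x$ whenever $y\perp V$. The same holds with $\hat W$ and $\check W$ exchanged. Thus $\hat Wx$ and $\check W^*x$ are the hat-ket and dot-ket of [1, §2.6].

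# 2 Exposition of Main Results

## 2.1 Optimizers

Fix $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. Adam [12] has update functions
$$Q^\epsilon_t(g_0,\dots,g_t)=\frac{\frac{1-\beta_1}{1-\beta_1^{t+1}}\sum_{s\le t}\beta_1^{t-s}g_s}{\sqrt{\frac{1-\beta_2}{1-\beta_2^{t+1}}\sum_{s\le t}\beta_2^{t-s}g_s^2+\epsilon^2}},$$
where $0/0=0$. In particular $Q_0^0=\operatorname{sgn}$. We also set $Q_0^\infty=0$.

As a function of $(g,\epsilon)$, each $Q_t$ is bounded, continuous away from the origin, and invariant under positive scaling.

## 2.2 Setup

**Definition 2.1.** A *tame network* is a finite sequence of the following instructions, starting from the parameters.

- **MatMul:** $y=Wx$.
- **Nonlin:** $y=\psi(x^1,\dots,x^k)$ entrywise, where $\psi$ is $C^1$ with bounded gradient.
- **Scale:** $y=cx$ for a scalar $c$.
- **Inner:** $c=\langle x,y\rangle_n$.
- **Scalar:** $c=F(c^1,\dots,c^k)$, where $F$ is $C^1$.

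Its outputs are $f^a=\langle v,x^a\rangle_n$ for $a\in[N]$. Here the $x^a$ are vectors of the program, and the *readout* $v$ is a vector parameter used nowhere else. The $N$ inputs are absorbed into the instructions.

Training is specified by continuous maps $\mathcal E_t:\mathbb R^N\to\mathbb R^N$, such as the gradients of minibatch losses. The error signal at step $t$ is $\chi_t=\mathcal E_t(f_t)$. Holding $\chi_t$ fixed, put
$$dy=n\,\frac{\partial(\chi_t\cdot f)}{\partial y}\ \text{ for vectors},\qquad dc=\frac{\partial(\chi_t\cdot f)}{\partial c}\ \text{ for scalars}.$$
The normalized gradients are $g^u=du$ and $g^W=\sum_{y=Wx}dy\,x^\top$. The μP updates of [1, §2.9] are
$$u_{t+1}=u_t-\eta_t\,Q_t^{\epsilon_n}(g^u_0,\dots,g^u_t),\qquad W_{t+1}=W_t-\frac{\eta_t}{n}\,Q_t^{\epsilon_n}(g^W_0,\dots,g^W_t).\tag{2}$$
The learning rates may depend on the parameter but not on $n$.

Since $g$ is $n$ times the gradient, **the $\epsilon$ of an implementation is $\epsilon_n/n$**. The μ-limit of [1] has constant $\epsilon_n>0$. We study
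$$\epsilon_n\to0,\qquad \sqrt n\,\epsilon_n\to\tau\in[0,\infty].\tag{3}$$
Scale-invariant Adam has $\tau=0$. The case $0<\tau<\infty$ corresponds to the exponent $d=3/2$.

## 2.3 The Seeded μ-Limit

**Definition 2.2.** A vector or parameter is *gated* if every path from it to an output passes through an Inner instruction. The final products with $v$ do not count as Inner instructions. All other vectors and parameters are *direct*.

Query and key weights are gated. So are the router weights of a soft mixture with finitely many experts.

**Definition 2.3 (Seed).** For a scalar $c$ produced by Inner, let $\partial_c$ denote the derivative with respect to an offset added to $c$. The *seed* of the width-$n$ network is the finite array
$$G_n^{a,c}=\sqrt n\,\partial_cf^a,$$
evaluated at initialization. Let $\Sigma$ be the Gram matrix of the kets $\partial_cx^a$ at initialization.

**Definition 2.4 (Seeded μ-Limit).** Fix $\tau$ and an array $G$. Run the forward and backward passes on kets, with initial operators in place of matrices and $\langle\cdot|\cdot\rangle$ in place of $\langle\cdot,\cdot\rangle_n$. The gradients are
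$$\mathring g^u=du\in L^2(\Omega),\qquad \mathring g^W=\sum_{y=Wx}dy\otimes x\in L^2(\Omega^2).$$
At step $t$, subtract $\eta_tU_t$ from each parameter, where $U_t=Q_t^0(\mathring g_0,\dots,\mathring g_t)$, with one exception. For gated parameters at $t=0$, use
$$U_0=Q_0^\tau(\tilde g).$$
Here $\tilde g$ is the gradient obtained by backpropagating through gated vectors only, starting from the values $dc=\sum_a\mathcal E_0(0)^aG^{a,c}$. We write $\mathring f_t(G)$ for the outputs.

Call $G$ *regular* if

- **(R1)** $\mathring g_0\ne0$ almost everywhere, for each direct parameter;
- **(R2)** $\tilde g\ne0$ and $\mathring g_1\ne0$ almost everywhere, for each gated parameter.

Regularity involves only the first two gradients, but it gives convergence at all times.

**Theorem 2.5 (Limit with Vanishing $\epsilon$).** Consider a tame network trained by (2) under (3). Suppose $G\sim\mathcal N(0,\Sigma)$ is almost surely regular. Then for every $T$,
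$$(G_n,f_0,\dots,f_T)\ \xrightarrow{\ \mathrm d\ }\ \big(G,\mathring f_0(G),\dots,\mathring f_T(G)\big),$$
jointly with all other scalars of these forward passes.

If instead $\epsilon_n=\epsilon>0$, no regularity is needed. All these scalars then converge in probability to the deterministic μ-limit of [1], in which $U_t=Q_t^\epsilon(\mathring g_0,\dots,\mathring g_t)$ throughout.

An MLP has no gated parameters. Under (R1) its limit is deterministic even for $\epsilon=0$, so dropping the exponent $d$ is justified there.

## 2.4 Transformers

The inputs are $N$ sequences of unit vectors $\xi_{a1},\dots,\xi_{aS}\in\mathbb R^D$. They are embedded as $E\xi_{ai}$, where the $D$ columns of $E$ are vector parameters.

Let $\phi(s)=s\,\mathbb P(\mathcal N(0,1)\le s)$ be the GELU. Let $\nu(x)=x/\sqrt{\varsigma+\|x\|_n^2}$ be RMS normalization, with $\varsigma>0$ fixed. Each of the $L\ge1$ blocks has its own weights and $H\ge1$ heads, and maps $(x_{ai})$ to $(x'_{ai})$ by
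$$\begin{aligned}
z_{ai}&=\nu(x_{ai}),\qquad q^h_{ai}=W_Q^hz_{ai},\qquad k^h_{ai}=W_K^hz_{ai},\\
A^h_{aij}&=\langle q^h_{ai},k^h_{aj}\rangle_n,\qquad p^h_{aij}=\operatorname{softmax}_{j\le i}A^h_{aij},\\
y_{ai}&=x_{ai}+\lambda\sum_hW_O^hW_V^h\sum_{j\le i}p^h_{aij}z_{aj},\\
x'_{ai}&=y_{ai}+\lambda W_{\rm dn}\,\phi\big(W_{\rm up}\nu(y_{ai})\big).
\end{aligned}$$
Here $\lambda>0$ is a constant multiplier. The vector $x^a$ is the output of the last block at position $S$.

This network is tame, and its gated parameters are the $W_Q^h$ and $W_K^h$. The readout has learning rate $\eta'_t>0$, and all other parameters have learning rate $\eta_t>0$.

Put $\chi=\mathcal E_0(0)$ and $\chi'=\mathcal E_1(0)$. Let $\bar\xi_a$ and $C_a$ be the mean and covariance of a uniformly chosen token of sequence $a$. Define
$$m=\sum_a\chi^a\bar\xi_a,\qquad m'=\sum_a\chi^a\xi_{aS},\qquad M(\zeta)=\sum_a\zeta^a\,\xi_{aS}\otimes C_am.$$

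**Assumption 2.6.** The map $\mathcal E_1$ is real analytic, no coordinate of $m$ vanishes, and $m'$, $M(\chi)$, $M(\chi')$ are nonzero.

*Example 2.7.* For full-batch square loss, $\chi=\chi'$ is minus the label vector, so the conditions require certain polynomials in the labels to be nonzero. Testing on coordinate vectors shows that they hold for almost all labels, provided that

- each coordinate is nonzero in some $\bar\xi_a$, and
- for some $a$, the numbers $\xi_{aj}\cdot\bar\xi_a$ are not all equal.

With normalized one-hot words and positions, it suffices that every word occurs and that some sequence contains two words with different multiplicities.

**Theorem 2.8 (The Threshold $\epsilon\asymp n^{-3/2}$).** Adopt Assumption 2.6. For every $\lambda>0$ outside a set with no finite accumulation point, and every $\tau\in[0,\infty]$, the following hold.

1. **Convergence.** For almost every $(\eta_0,\eta_0')$, the seed is almost surely regular. Hence Theorem 2.5 applies, whatever the later learning rates are.
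2. **Above the threshold.** Let $\tau=\infty$, with learning rates as in part 1. The limit is deterministic, and all heads in a block have the same attention weights at all times. Its scalars are the limits, as $\epsilon\to0$, of those of the μ-limit of [1].
3. **At or below the threshold.** Let $\tau<\infty$ and $t\ge1$. For almost every $(\eta_s,\eta_s')_{s<t}$, the output $\mathring f_t(G)$ is not almost surely constant. Moreover, any two heads in a block have different attention weights at time $t$ with positive probability.

In part 3, Fatou's lemma gives $\liminf_n\operatorname{Var}(f_t^a)>0$ for some input $a$. So the variance across initializations does not vanish with width, even when the data and their order are fixed.

*Remark 2.9 (Scope).* "Almost every" refers to Lebesgue measure, so a particular schedule could be exceptional. The number of heads is fixed while their dimension grows, and the readout has its standard Gaussian initialization. We make no claim about growing head counts or zero-initialized readouts, and we do not estimate the size of the variance.

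## 2.5 What the Randomness Can Learn

Consider two-letter strings over $\{0,1\}$ and a single attention layer. Each head has its own vector parameters $q,k_0,k_1,u_0,u_1,v$, and
$$f(w_1w_2)=\frac1H\sum_h\sum_{j=1,2}p^h_j\,\langle v^h,u^h_{w_j}\rangle_n,\qquad p^h_j=\operatorname{softmax}_j\langle q^h,k^h_{w_j}\rangle_n.$$
Some threshold on $f$ computes XOR exactly when
$$\Delta=\min\{f(01),f(10)\}-\max\{f(00),f(11)\}$$
is positive.

**Theorem 2.10 (Separation).**

1. Suppose a training rule treats the heads symmetrically, and the inner products above converge in probability to constants at time $t$. Then $\Delta_t$ converges to a nonpositive number.
2. Train by (2) with $\epsilon_n=0$, any constant learning rate $\eta>0$, and the loss $f(00)+f(11)-f(01)-f(10)$. There is $c=c(\eta,\beta_1,\beta_2)>0$ such that, for all $H$,
$$\liminf_{n\to\infty}\mathbb P(\Delta_2\ge c)\ge1-3e^{-cH}.$$

Part 1 covers every μ-limit of [1] that uses the same update functions for all heads, whatever the loss, the number of heads and the number of steps. It combines head collapse with the familiar fact that one such head cannot compute XOR.

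## 2.6 The Master Theorem

Say that Borel functions $\psi_n$ *converge continuously* to a Borel function $\psi$ at $z$ if $z_n\to z$ implies $\psi_n(z_n)\to\psi(z)$.

**Theorem 2.11 (Master Theorem with Discontinuities).** There is a class of sequences of initializations, called *typical*, and for each such sequence a relation $x_n\rightsquigarrow X$ between sequences of vectors and kets, with the following properties.

**(a)** Let $G_n$ be a finite-dimensional statistic of the initialization that converges in law. The initializations can be coupled across $n$ so that, almost surely, they are typical and $G_n$ converges.

Now fix a typical sequence. Let $x_n=(x_n^1,\dots,x_n^k)\rightsquigarrow X$ componentwise, and let $\pi$ be the law of $X$.

**(b)** Each initial vector converges to its ket. Also $Wx^i_n\rightsquigarrow\mathbf WX^i$, $\ W^\top x^i_n\rightsquigarrow\mathbf W^*X^i$, and $\langle x_n^i,x_n^j\rangle_n\to\langle X^i|X^j\rangle$.

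**(c)** If $|\psi_n(z)|\le C(1+|z|)$ and $\psi_n\to\psi$ continuously at $\pi$-almost every point, then $\psi_n(x_n)\rightsquigarrow\psi(X)$.

**(d)** If $|\psi_n(z,z')|\le C(1+|z'|)$ and $\psi_n\to\psi$ continuously at $\pi\otimes\pi$-almost every point, then
$$\Big(\frac1n\sum_\beta\psi_n(x_{n,\alpha},x_{n,\beta})\Big)_\alpha\rightsquigarrow\int\psi(X,z')\,\pi(dz').$$

Parts (b)–(d) are deterministic statements. The functions $\psi_n$ may therefore depend on the initialization in any way, in particular through the seed.

## 2.7 Proof Sketch

The seed is conditionally Gaussian because it is linear in the readout. Once it converges, Theorem 2.11 carries the limit through training, provided Adam's input avoids its single discontinuity. Adam remembers all past gradients, so one nonzero gradient avoids the discontinuity forever.

For Transformers we must show that several quantities do not vanish. Each is analytic in $\lambda$ or in the most recent learning rates, so one nonzero Taylor coefficient suffices. For the output, the relevant coefficient is a constant plus an odd function of the seed. We exhibit a seed at which this odd function is positive.

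# 3 Proofs of Infinite-Width Limits

In this section we assume Theorem 2.11.

## 3.1 Proof of Theorem 2.5

**The seed.** Fix a typical sequence. The initial forward pass and its derivatives $\partial_cx^a$ use only matrix products, inner products, continuous scalar functions and continuous entrywise maps of linear growth. For example, $(x,y)\mapsto\partial_i\psi(x)\,y$ has linear growth because $\partial_i\psi$ is bounded. By (b) and (c), the Gram matrix $\Sigma_n$ of the vectors $\partial_cx^a$ under $\langle\cdot,\cdot\rangle_n$ converges to $\Sigma$. By (a) with a trivial statistic, $\Sigma_n\to\Sigma$ in probability.

Now $G_n^{a,c}=v^\top\partial_cx^a/\sqrt n$, and $v$ is independent of the vectors $\partial_cx^a$. Given the other parameters, $G_n\sim\mathcal N(0,\Sigma_n)$. Hence $G_n$ converges in law to $\mathcal N(0,\Sigma)$.

By (a), it remains to prove convergence along a typical sequence for which $G_n\to G$, with $G$ regular. We induct over the instructions of training.

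**The first gradients.** The backward pass uses the same kinds of operations as above, together with transposes. So the first backward pass converges by (b) and (c). Since the ket $v$ is independent of the kets $x^a$, we have $f_0\to0$ and $\chi_0\to\mathcal E_0(0)$.

Every instruction that reads a gated vector either is an Inner instruction or produces a gated vector. Therefore, for gated $y$, the vectors $\sqrt n\,dy$ are computed by backpropagation through gated vectors alone, starting from
$$\sqrt n\,dc=\sum_a\chi_0^aG_n^{a,c}.$$
These scalars converge, so the vectors $\sqrt n\,dy$ converge to the kets that define $\tilde g$. In particular $\mathring g_0=0$ for gated parameters.

**The updates.** By (2),
$$(W_tx)_\alpha=(W_0x)_\alpha-\sum_{s<t}\frac{\eta_s}n\sum_\beta Q_s^{\epsilon_n}(g_{0,\alpha\beta},\dots,g_{s,\alpha\beta})\,x_\beta.$$
Each gradient entry is a polynomial in rows $\alpha$ and $\beta$ of earlier vectors, and $Q_s$ is bounded. So (d) applies once we check continuous convergence.

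- For a direct parameter, the limiting history $(\mathring g_0,\dots,\mathring g_s)$ is almost everywhere nonzero, by (R1).
- For a gated parameter and $s\ge1$, the same holds by (R2).
- For a gated parameter and $s=0$, write $Q_0^{\epsilon_n}(g_0)=Q_0^{\sqrt n\epsilon_n}(\sqrt n\,g_0)$. The functions $Q_0^{\sqrt n\epsilon_n}$ converge continuously to $Q_0^\tau$ away from zero, and $\tilde g\ne0$ almost everywhere.

Products with $W_t^\top$ are treated identically, and vector parameters are treated by (c). This completes the induction.

For constant $\epsilon>0$, the functions $Q_s^\epsilon$ are continuous everywhere, and the same induction needs no regularity. ∎

## 3.2 Proof of Theorem 2.8

From here on, vectors denote their kets unless the width is mentioned. We suppress block indices, let $h$ range over the heads of all blocks, and put $\kappa=(1+\varsigma)^{-1/2}$.

We use two standard facts. The zero set of a nonzero real analytic function on $\mathbb R^k$ is null, and for $k=1$ it has no accumulation point. Both facts extend to Hilbert-valued functions by taking a coordinate. All quantities below are Borel functions of the seed and the learning rates, so Fubini's theorem applies to them.

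### 3.2.1 Analyticity

**Lemma 3.1.** The kets and scalars of the initial forward pass are jointly real analytic in $\lambda\in\mathbb R$ and in offsets added to the logits.

With $\lambda$, $G$ and all earlier learning rates fixed, the forward pass at time $t+1$ is jointly real analytic in $(\eta_t,\eta_t')\in\mathbb R^2$ and in offsets added to its logits.

*Proof.* Let $\Psi$ be the Banach space of complex sub-Gaussian variables, with norm
$$\|x\|_\Psi=\inf\{r>0:\mathbb E\,e^{|x|^2/r^2}\le2\}.$$
Every ket computed before the pass in question lies in $\Psi$ and is a function of the finitely many Gaussians created so far. This follows by induction. Hat-kets are Gaussian, dot-kets are linear combinations of earlier kets by (1), updates produce bounded kets, and all other operations have linear growth.

Let $V_W$ be the span of the kets to which $W^\top$ has been applied in previous backward passes. Let $\mathcal H'$ be the complex $L^2$ space generated by the initial vectors and all the spaces $\hat W\mathcal H$ and $\check WV_W$. By (1), $\check W^*$ maps $\mathcal H'$ into the complexification of $V_W$, a finite-dimensional subspace of $\Psi$. Hence $\mathbf W$ maps $\mathcal H'$ boundedly into $\mathcal H'\cap\Psi$. So does each update operator, since its kernel is bounded. The current weights are thus bounded operators $\mathcal H'\to\mathcal H'\cap\Psi$, and all parameters are affine in the latest learning rates.

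The GELU is entire. Integrating the Gaussian density along a vertical segment gives $|\phi(r+is)|\le C(1+|r|)e^{s^2}$. By Cauchy–Schwarz, $x\mapsto\phi(x)$ is locally bounded from the open set $\{x\in\Psi:\|\operatorname{Im}x\|_\Psi<1/2\}$ into $L^2$. By the theorems of Fubini and Morera it is holomorphic on complex lines. Hence it is holomorphic, and its derivative is multiplication by $\phi'(x)$.

Each argument of $\phi$ is the output of a weight operator. All remaining operations are linear maps, bounded bilinear maps, or analytic scalar functions. Composing them proves the lemma. ∎

By the chain rule, the kets $\partial_Ax^a$ and the scalars $dA$ are the actual derivatives of the limiting forward pass.

### 3.2.2 The First Backward Pass

Let $\mathcal G_f$ be the closed span of the columns of $E$ and all $\hat W\mathcal H$. Let $\mathcal G_b$ be the closed span of $v$ and all $\check W\mathcal H$. These two Gaussian spaces are independent.

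At time $0$, induction shows that all forward kets are $\sigma(\mathcal G_f)$-measurable, so $\mathbf W$ acts on them as $\hat W$. Since $\hat W_Q\mathcal H\perp\hat W_K\mathcal H$, all logits vanish and attention is uniform. Also $x_{ai},y_{ai},z_{ai}\in\mathcal G_f$.

Apart from $dv$, each backward ket is a finite sum of elements of $\mathcal G_b$ multiplied by bounded $\sigma(\mathcal G_f)$-measurable factors. Indeed, such a ket is orthogonal to every $\sigma(\mathcal G_f)$-measurable ket. So $\mathbf W^*$ acts on it as $\check W$, every $dc$ vanishes, and the stated form is preserved by the next instruction. It follows that $dq=dk=0$, that $dx_{ai},dy_{ai}\in\mathcal G_b$, and that
$$\langle v|dx_{ai}\rangle=\langle v|dy_{ai}\rangle=\langle v|dx'_{ai}\rangle=\chi^a\mathbf 1_{i=S}.\tag{4}$$

**Lemma 3.2.** Condition (R1) holds for all $\lambda>0$ outside a set with no finite accumulation point.

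*Proof.* Each $\mathring g_0$ is a real analytic function of finitely many Gaussians. It therefore suffices to show that it is nonzero in $L^2$.

The readout gradient is
$$X:=\sum_a\chi^ax^a.$$
Its component in the span of the columns of $E$ is $Em'\ne0$.

In the first block,
$$dx_{aj}=dy_{aj}+\lambda\kappa\sum_h\sum_{i\ge j}i^{-1}\,\check W_V^h\check W_O^h\,dy_{ai},$$
where the sum is over the heads of that block. The gradient of column $r$ of $E$ is $\sum_{a,j}(\xi_{aj})_r\,dx_{aj}$. By (4), its inner product with $\check W_V^h\check W_O^hv$ is $\lambda\kappa m_r\ne0$.

For the matrices of a given block, put $\bar z_a=S^{-1}\sum_jz_{aj}$ and
$$R=\sum_a\chi^a\bar z_a,\qquad R'=\sum_a\chi^a\nu(y_{aS}).$$
We contract the first tensor factor of $\mathring g_0^W$ with a test ket, using (4) and the fact that $\phi(s)-s/2$ is even.

| Matrix | Test ket | Result |
|---|---|---|
| $W_O$ | $v$ | $\lambda\hat W_VR$ |
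| $W_V$ | $\check W_Ov$ | $\lambda R$ |
| $W_{\rm dn}$ | $v$ | $\frac\lambda2\hat W_{\rm up}R'$ plus a ket orthogonal to $\mathcal G_f$ |
| $W_{\rm up}$ | $\check W_{\rm dn}v$ | $\frac\lambda2R'$ |

The kets $R$ and $R'$ are analytic in $\lambda$. At $\lambda=0$ they equal $\kappa Em\ne0$ and $\kappa Em'\ne0$. ∎

### 3.2.3 Two Special Seeds

Since $\Sigma$ is a Gram matrix, the support of $\mathcal N(0,\Sigma)$ is the linear space of arrays
$$G[w]^{a,c}=\langle w|\partial_cx^a\rangle,\qquad w\in\mathcal H.$$
We consider only seeds in this space. The logit $A^h_{aij}$ affects only output $a$, and we write $G^h_{aij}$ for the corresponding entry of $G$. Using the time-$0$ kets of the block containing $h$, define
$$B_h^\zeta(G)=\sum_{a,i,j}\zeta^aG^h_{aij}\,z_{ai}\otimes z_{aj},\qquad B_h=B_h^\chi.$$

**Lemma 3.3.** For all $\lambda>0$ outside a set with no finite accumulation point:

1. $B_h^\chi(G[X])$ and $B_h^{\chi'}(G[X])$ are nonzero for every head $h$.
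2. For distinct heads $h,h'$ in one block, let $w=(\hat W_O^h\hat W_V^h-\hat W_O^{h'}\hat W_V^{h'})Em$. Then $B_h(G[w])=-B_{h'}(G[w])\ne0$, and $\sum_jG[w]^h_{aij}=0$ for all $a,i$.

*Proof.* For any offsets, we have the orthogonal decomposition
$$x^a=E\xi_{aS}+\lambda\sum_h\hat W_O^h\hat W_V^h\sum_jp^h_{aSj}z_{aj}+\lambda\sum_{\text{blocks}}\hat W_{\rm dn}\,\phi\big(\hat W_{\rm up}\nu(y_{aS})\big).\tag{5}$$
The weights $p^h$ depend only on the offsets of head $h$. At $\lambda=0$, the kets $z$ and $y$ do not depend on any offset. Hence
$$\partial_{A^h_{aij}}x^a=\frac{\lambda\kappa}S\,\mathbf 1_{i=S}\,\hat W_O^h\hat W_V^hE(\xi_{aj}-\bar\xi_a)+O(\lambda^2),$$
and this derivative is exactly orthogonal to the columns of $E$. Pairing it with $X$ and using (5) gives
$$G[X]^h_{aij}=\frac{\lambda^2\kappa^2}S\,\mathbf 1_{i=S}\,(\xi_{aj}-\bar\xi_a)\cdot m+O(\lambda^3).$$
Therefore
$$B_h^\zeta(G[X])=\lambda^2\kappa^4\,(E\otimes E)M(\zeta)+O(\lambda^3).$$

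For part 2, note that the kets $z$ of a block do not depend on that block's offsets. So (5) gives the exact formula
$$G[w]^h_{aij}=-G[w]^{h'}_{aij}=\frac\lambda S\,\mathbf 1_{i=S}\,\langle Em|z_{aj}-\bar z_a\rangle.$$
These numbers sum to zero over $j$, and $B_h(G[w])=\lambda\kappa^3(E\otimes E)M(\chi)+O(\lambda^2)$.

Both parts now follow from Assumption 2.6 and analyticity in $\lambda$. ∎

Fix $\lambda$ outside the exceptional sets of Lemmas 3.2 and 3.3. By (5), the kets $X$ and $\partial_Ax^a$ are jointly Gaussian. Gaussian regression gives
$$\langle\operatorname{sgn}X\,|\,\partial_{A^h_{aij}}x^a\rangle=\gamma\,G[X]^h_{aij},\qquad\gamma=\frac{\mathbb E|X|}{\mathbb EX^2}>0.\tag{6}$$

### 3.2.4 Regularity: Proof of Part 1

The rescaled first gradients of head $h$ are
$$\tilde g^{W_K}=\sum_{a,i,j}\chi^aG^h_{aij}\,q_{ai}\otimes z_{aj},\qquad \tilde g^{W_Q}=\sum_{a,i,j}\chi^aG^h_{aij}\,k_{aj}\otimes z_{ai}.\tag{7}$$
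The families $(q_{ai})$, $(k_{ai})$ and $(z_{ai})$ are centered Gaussian with the same covariance. So both functions in (7) have the law of $B_h(G)$.

By Lemma 3.3, the linear map $B_h$ is nonzero on the support of $G$, so $B_h(G)\ne0$ for almost every seed. A nonzero polynomial in Gaussians is nonzero almost everywhere. This proves the first half of (R2).

For the second half, define, using the objects at time $1$,
$$T_h=\sum_{a,i,j}dA^h_{aij}\,z_{ai}\otimes z_{aj}.$$
By Lemma 3.1 and the analyticity of $\mathcal E_1$, this is analytic in $(\eta_0,\eta_0')$. When $\eta_0=0$, only the readout moves, and it becomes $v-\eta_0'\operatorname{sgn}X$. Then (6) gives
$$T_h=-\eta_0'\gamma\,B_h^{\chi'}(G[X])+O(\eta_0'^2).$$
So for each seed, $T_h\ne0$ for almost every $(\eta_0,\eta_0')$. By Fubini's theorem, part 1 follows from the next lemma.

**Lemma 3.4.** If $T_h\ne0$, then $\mathring g_1^{W_Q}$ and $\mathring g_1^{W_K}$ are nonzero almost everywhere.

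*Proof.* A subscript $(1)$ denotes a parameter after one step. Let $Z\ne0$ be a linear combination of the time-$1$ kets $z_{ai}$ of the block. We first claim that $Z$, $\mathbf W_{Q,(1)}Z$ and $\mathbf W_{K,(1)}Z$ all have densities.

The residual connections give
$$Z=E_{(1)}\zeta+\sum_W\mathbf W_{(1)}w_W$$
for some $\zeta\in\mathbb R^D$ and linear combinations $w_W$ of time-$1$ forward kets. Here $W$ ranges over the matrices $W_O^h$ and $W_{\rm dn}$ of earlier blocks.

For these matrices, $V_W\subset\mathcal G_b$ by §3.2.2. Hence the dot-kets $\check W^*w_W$ and the update terms $U_0^Ww_W$ are $\sigma(\mathcal G_b)$-measurable. So is the update of $E$. Thus $Z$ is the sum of the Gaussian $E\zeta+\sum_W\hat Ww_W\in\mathcal G_f$ and an independent variable. This Gaussian has variance $|\zeta|^2+\sum_W\|w_W\|^2$, which is positive because $Z\ne0$. So $Z$ has a density.

Since $dq=0$ at time $0$, we have $V_{W_Q}=0$, and therefore
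$$\mathbf W_{Q,(1)}Z=\hat W_QZ-\eta_0U_0^{W_Q}Z.$$
By (7), the second term is a function of the time-$0$ keys, which are independent of $\hat W_QZ$. So $\mathbf W_{Q,(1)}Z$ has a density. The same argument applies to $\mathbf W_{K,(1)}Z$, which proves the claim.

Write $T_h=\sum_rZ_r\otimes Z_r'$, with both families linearly independent in the span of the $z_{ai}$. Then
$$\mathring g_1^{W_K}(\cdot,\omega')=\mathbf W_{Q,(1)}\sum_rZ_r'(\omega')Z_r.$$
For almost every $\omega'$ we have $Z_1'(\omega')\ne0$, so the sum is a nonzero ket and the right side has a density. Hence $\mathring g_1^{W_K}\ne0$ almost everywhere. Exchanging queries with keys, and the two tensor factors, proves the statement for $W_Q$. ∎

### 3.2.5 Above the Threshold: Proof of Part 2

When $\tau=\infty$, the updates in Definition 2.4 do not use the seed, so the limit is deterministic. The law of the finite network is invariant under permutations of the heads in a block. Their deterministic limits must therefore agree.

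For the last assertion, take any positive sequence $\epsilon^{(k)}\to0$ and any scalar of a forward pass. By the constant-$\epsilon$ case of Theorem 2.5, we can choose increasing widths $n_k$ with two properties. First, $\sqrt{n_k}\,\epsilon^{(k)}\to\infty$. Second, with probability at least $1-1/k$, the scalar at width $n_k$ is within $1/k$ of its μ-limit for $\epsilon^{(k)}$. Applying Theorem 2.5 with $\tau=\infty$ along these widths identifies the limit as $k\to\infty$.

### 3.2.6 At or Below the Threshold: Proof of Part 3

Let $\tau<\infty$ and $Q=Q_0^\tau$. This function is odd and bounded, and $sQ(s)>0$ for $s\ne0$. A dot denotes the derivative of a time-$1$ quantity with respect to $\eta_0$, at $\eta_0=0$.

**The first motion of the logits.** We claim that
$$\dot A^h_{aij}=-\langle U_0^{W_Q}z_{ai}|k_{aj}\rangle-\langle q_{ai}|U_0^{W_K}z_{aj}\rangle=-2\,\big\langle Q(B_h(G))\,\big|\,z_{ai}\otimes z_{aj}\big\rangle.\tag{8}$$
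For the first equality, the terms containing $\dot z$ vanish, because $V_{W_Q}=V_{W_K}=0$ and $\hat W_Q\mathcal H\perp\hat W_K\mathcal H$. The second equality follows from (7), since the families $q$, $k$ and $z$ have the same law.

**The output after one step.** The first update of a direct parameter does not depend on the seed. By the chain rule, $\dot x^a$ equals a seed-independent ket plus $\sum_{h,i,j}\dot A^h_{aij}\,\partial_{A^h_{aij}}x^a$. Also
$$\mathring f_1^a=\langle v-\eta_0'\operatorname{sgn}X\,|\,x_1^a\rangle,$$
where $x_1^a$ does not depend on $\eta_0'$. Combining (6) and (8),
$$\partial_{\eta_0}\partial_{\eta_0'}\big(\chi\cdot\mathring f_1(G)\big)\Big|_{(0,0)}=\text{const}+2\gamma J(G),\qquad J(G)=\sum_h\big\langle Q(B_h(G))\,\big|\,B_h(G[X])\big\rangle,\tag{9}$$
where the constant does not depend on $G$.

The function $J$ is odd, and $J(G[X])>0$ by Lemma 3.3. It is continuous at $G[X]$ by dominated convergence. Since $\pm G[X]$ lie in the support of the seed, two independent seeds satisfy $J(G)>0>J(G')$ with positive probability.

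Fix such a pair. By (9) and Lemma 3.1, $\mathring f_1(G)\ne\mathring f_1(G')$ for almost every $(\eta_0,\eta_0')$.

**Later steps.** Suppose $\mathring f_t(G)\ne\mathring f_t(G')$. The difference at time $t+1$ is analytic in $(\eta_t,\eta_t')$, and at $(0,0)$ it equals the difference at time $t$. So it is nonzero for almost every $(\eta_t,\eta_t')$.

By induction and Fubini's theorem, for almost every schedule,
$$\mathbb P\big(\mathring f_t(G)\ne\mathring f_t(G')\big)\ \ge\ \mathbb P\big(J(G)>0>J(G')\big)\ >\ 0.$$

**The heads.** Take $h,h',w$ as in Lemma 3.3. Using the logits at time $t$, let
$$\Gamma_t(G)=\sum_{a,i,j}\chi^a\,G[w]^h_{aij}\,\big(A^h_{aij}-A^{h'}_{aij}\big).$$
By (8),
$$\dot\Gamma_1(G)=-2\,\big\langle Q(B_h(G))-Q(B_{h'}(G))\,\big|\,B_h(G[w])\big\rangle.$$
This is negative at $G=G[w]$, and by dominated convergence on a neighborhood of it. The same induction shows that, for almost every schedule, $\Gamma_t(G)\ne0$ with positive probability.

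If the two heads had equal attention weights, then $A^h_{aij}-A^{h'}_{aij}$ would be constant in $j$. This would force $\Gamma_t=0$, because $\sum_jG[w]^h_{aij}=0$. ∎

## 3.3 Proof of Theorem 2.10

Put $\alpha_h=\langle q^h,k_1^h-k_0^h\rangle_n$ and $\delta_h=\langle v^h,u_1^h-u_0^h\rangle_n$. On a mixed string, head $h$ gives the letter $1$ the weight $\frac12+\frac12\tanh(\alpha_h/2)$. Hence
$$2\Delta=\frac1H\sum_h\delta_h\tanh\frac{\alpha_h}2-\Big|\frac1H\sum_h\delta_h\Big|.\tag{10}$$

**Part 1.** By symmetry, the limits $\alpha,\delta$ do not depend on $h$. So $2\Delta_t\to\delta\tanh(\alpha/2)-|\delta|\le0$.

**Part 2.** The loss equals $-H^{-1}\sum_h\delta_h\tanh(\alpha_h/2)$, so the heads train independently. For a given head, let $s$ and $s'$ be the initial signs of $\alpha$ and $\delta$. At every width these signs are independent and uniform. We apply Theorem 2.11 with the signs of all heads as the statistic $G_n$.

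Define
$$\Phi_\theta(Y,Z)=(Y+\theta\operatorname{sgn}Z,\ Z+2\theta\operatorname{sgn}Y).$$
The first Adam step applies $\Phi_{s\eta}$ entrywise to $(v,u_1-u_0)$, and applies $\Phi_{s'\eta}$ to $(q,k_1-k_0)$. The kets of each pair start as independent variables $Y\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,2)$.

Let $(Y_1,Z_1)=\Phi_\eta(Y,Z)$. Then $\Phi_{s\eta}(Y,Z)$ has the law of $(Y_1,sZ_1)$. So after one step,
$$\delta\to sP,\qquad\alpha\to s'P,\qquad P=\mathbb E\,Y_1Z_1=\eta\,(2\mathbb E|Y|+\mathbb E|Z|)>0.$$

The first gradients have zero kets, because initially $\alpha,\delta\to0$. The kets of the second gradients are nonzero multiples of variables distributed as $Y_1$ or $Z_1$, which have densities. Moreover,
$$Q_1^0(0,g)=\rho\operatorname{sgn}g,\qquad\rho=\frac{\sqrt{1+\beta_2}}{1+\beta_1}.$$
By Theorem 2.11(c), the second step acts on the kets of the two pairs as $\Phi_{s'\rho\eta}$ and $\Phi_{s\rho\eta}$ respectively. Expanding the inner products gives
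$$\delta\to sb_1+s'b_2,\qquad\alpha\to s'b_1+sb_2,$$
where
$$b_1=P+2\rho^2\eta^2\,\mathbb E\operatorname{sgn}(Y_1Z_1),\qquad b_2=\rho\eta\,(2\mathbb E|Y_1|+\mathbb E|Z_1|)>0.$$
The event $YZ>0$ has probability $1/2$ and implies $Y_1Z_1>0$. Hence $b_1\ge P>0$.

Let $F(x)=x\tanh(x/2)$, which is even and strictly increasing in $|x|$. The limit of $\delta\tanh(\alpha/2)$ is $ss'F(b_1+ss'b_2)$, with mean
$$b=\tfrac12\big(F(b_1+b_2)-F(b_1-b_2)\big)>0.$$
The limit of $\delta$ has mean zero. These limits are bounded and independent across heads. By Hoeffding's inequality, with probability at least $1-3e^{-cH}$, the limiting first average in (10) is at least $3b/4$ and the second has absolute value at most $b/4$. On this event $\lim_n\Delta_2\ge b/4$. Taking also $c<b/4$ finishes the proof. ∎

# 4 Proof of Master Theorem

The argument approximates by Lipschitz programs in the quadratic Wasserstein distance $\mathsf W_2$. This topology is standard in the analysis of approximate message passing [13].

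## 4.1 Basic Tools

Choose a countable family $\mathcal D$ of Lipschitz functions that contains, for each $k$, a uniformly dense subset of $C_c(\mathbb R^k)$. That subset is dense in $L^2(\pi)$ for every probability measure $\pi$ on $\mathbb R^k$.

Let $\mathcal P$ be the countable set of expressions built from the initial vectors using initial matrices, their transposes, and functions in $\mathcal D$. Each $p\in\mathcal P$ has a value $p_n\in\mathbb R^n$ and a ket $|p\rangle$. We use two known results.

- **The Master Theorem** ([2]; also [1, §2.6]). For $p^1,\dots,p^k\in\mathcal P$ and any pseudo-Lipschitz $\theta$, almost surely
$$\frac1n\sum_\alpha\theta(p^1_{n,\alpha},\dots,p^k_{n,\alpha})\to\mathbb E\,\theta(|p^1\rangle,\dots,|p^k\rangle).$$
In particular, the empirical law of the rows converges in $\mathsf W_2$, in probability, to the joint law of the kets.
- **The operator norm.** For an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries, $\|W\|_{\rm op}\to2$ in probability [14].

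Call a sequence of initializations *typical* if this $\mathsf W_2$ convergence holds for every finite tuple in $\mathcal P$, and $\limsup_n\|W\|_{\rm op}\le3$ for every $W$.

Write $x_n\rightsquigarrow X$ if for each $\delta>0$ there is $p\in\mathcal P$ with
$$\limsup_n\|x_n-p_n\|_n\le\delta,\qquad\big\|X-|p\rangle\big\|\le\delta.$$

## 4.2 Proof of Theorem 2.11

**(a)** Collect $G_n$, the countably many Wasserstein distances, and the numbers $(\|W\|_{\rm op}-3)_+$ into a random element of $\mathbb R^{\mathbb N}$. It converges in law, and all coordinates other than $G_n$ have limit zero. Skorokhod's representation theorem gives almost surely convergent copies. Sample each initialization from its conditional law given the corresponding copy.

**(b)** Initial vectors belong to $\mathcal P$. The statements about matrices follow from the bounds $\limsup_n\|W\|_{\rm op}\le3$ and $\|\mathbf W\|\le2$, since $\mathcal P$ is closed under multiplication by $W$ and $W^\top$.

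Couple the rows of $x_n$ with those of an approximating tuple in $\mathcal P$. The triangle inequality then shows that the empirical law $\pi_n$ of the rows of $x_n$ satisfies $\mathsf W_2(\pi_n,\pi)\to0$. This gives convergence of inner products.

For the remaining parts, use Skorokhod's theorem to choose $Z_n\sim\pi_n$ and $Z\sim\pi$ with $Z_n\to Z$ almost surely. Since second moments converge, the variables $|Z_n|^2$ are uniformly integrable.

**(c)** If $\theta\in\mathcal D$, then $\theta(x_n)\rightsquigarrow\theta(X)$, because $\theta$ is Lipschitz and $\mathcal P$ is closed under $\theta$.

In general, $\psi(X)\in L^2$ by the growth bound. Given $\delta>0$, choose $\theta\in\mathcal D$ with $\|\psi(X)-\theta(X)\|\le\delta$. Continuous convergence and uniform integrability give
$$\|\psi_n(x_n)-\theta(x_n)\|_n^2=\mathbb E|\psi_n(Z_n)-\theta(Z_n)|^2\ \longrightarrow\ \mathbb E|\psi(Z)-\theta(Z)|^2\le\delta^2.$$
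Since $\delta$ is arbitrary, $\psi_n(x_n)\rightsquigarrow\psi(X)$.

**(d)** The vector in question is $\bar\psi_n(x_n)$, where $\bar\psi_n(z)=\mathbb E\,\psi_n(z,Z_n)$. These functions are uniformly bounded.

By Fubini's theorem, for $\pi$-almost every $z$, continuous convergence holds at $(z,Z)$ almost surely. For such $z$ and any $z_n\to z$, uniform integrability gives $\bar\psi_n(z_n)\to\mathbb E\,\psi(z,Z)$. Now apply (c). ∎
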